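# The Cost of Evaluating Optimized Random Features: Structured Exact Sampling and Nearly Matching Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimized random features reduce the number $M$ of Fourier features to nearly the degree of freedom $d$ of the data, but evaluating them in dimension $D$ takes $O(MD)$ operations. Yamasaki, Subramanian, Sonoda and Koashi asked whether they can be accelerated as Fastfood accelerates data-independent features. We study the evaluation cost on their grid $\mathbb Z_G^D$, with $G$ a power of two.

Suppose that the spectral measure is at most $e^I$ times a product of simple one-dimensional laws. We construct $M=\tilde O(d)$ features, each following exactly the optimized distribution, that keep the usual approximation guarantee and are evaluated by a circuit of expected size $\tilde O(D+M(1+I))$. The size is $\tilde O(D+M)$ for the Gaussian and Laplacian kernels at any bandwidth, and for every product kernel when $G$ is polylogarithmic. In these cases the construction takes time polynomial in $D$, $G$, $M$ and the number of data points.

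Counting arguments show that the worst-case dependence on $D$ and $dI$ is optimal up to polylogarithmic factors, for any form of predictor. They also show that the simplicity assumption cannot be dropped.

## 1 Introduction

Random features [2] replace a translation-invariant kernel by $M$ sampled frequencies $v_1,\dots,v_M$. Bach [3] showed that an optimized, data-dependent distribution makes $M=O(d\log d)$ sufficient. Yamasaki et al. [1] gave a quantum sampler for this distribution and fitted the coefficients by stochastic gradient descent (SGD).

**Problem:** Every SGD iteration and every prediction needs the $M$ inner products $v_m\cdot x$, at cost $O(MD)$. For data-independent features of radial kernels, structured matrices make this cost nearly linear in $M+D$ [4, 5]. The conclusion of [1] asks whether such a saving is compatible with optimized features.

The two ideas appear to conflict. A fast transform computes all rows of a highly constrained matrix together, whereas the optimized distribution may favor rare frequencies with no visible structure. Selecting these frequencies from a larger fast matrix leaves us paying for the rejected rows.

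**Our contributions:** We show that the cost per feature is controlled by how far the sampling distribution is from a product distribution, measured in units of information.

- (Theorem 1) **Any distribution with density at most $e^I$ relative to a product of simple laws has exact samples that form a fast matrix.** Multiplying by the $M\times D$ sample matrix takes $\tilde O(D+M(1+I))$ gates in expectation. Every sample average has at most twice the variance that independent samples would give.
- (Theorem 2) **Optimized features can be evaluated at this cost with no loss in the order of $M$**, when the spectral measure satisfies the same condition. The data distribution is arbitrary. If $Q_{\max}$ is the maximum spectral density used in [1], the cost is $\tilde O(D+d(1+\log Q_{\max}))$ for every kernel on the grid. For the Gaussian and Laplacian kernels it is $\tilde O(D+d)$, even when $Q_{\max}$ is exponential in $D$.
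- (Theorem 3) **The bound in terms of $Q_{\max}$ is optimal in the worst case up to polylogarithmic factors.** Moreover, on fine grids there are product kernels for which every predictor needs $\tilde\Omega(dD)$ gates.

These results concern evaluation. We do not speed up the one-time sampling stage.

**Comparison with previous works:** Fastfood and related transforms [4, 5, 6] use data-independent frequencies. The recent analysis in [7] gives nearly subgaussian estimates of individual values of radial kernels, without a feature count governed by $d$. Tensor sketching and sampling [8, 9] achieve such a count for the Gaussian kernel, using non-Fourier features at a cost polynomial in the data radius. As noted in [9], the Fourier methods, including leverage-weighted ones [10], pay the product of the feature count and the input size. The classical sampler of [11] replaces the quantum step of [1] but leaves the evaluation cost unchanged.

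Theorem 1 is a circuit analogue of channel simulation [12], where shared samples from $\mu$ allow a sample from $\nu$ to be described with about $\mathrm{KL}(\nu\|\mu)$ bits. Revealing coordinates in random order and treating each block as conditionally independent is a technique from parallel sampling [13] and masked diffusion models [14, 15]. We need a pointwise counterpart of the average error bounds in those works, and prove one in Lemma 5. The term "draft" comes from speculative decoding [16].

## 2 Setting of evaluating optimized random features

### 2.1 Learning with optimized random features

Let $D\ge2$, and let $G\ge2$ be a power of two. Inputs and frequencies lie in $\mathbb Z_G^D$, and $\varphi_v(x)=e^{-2\pi\mathrm i\,v\cdot x/G}$. A symmetric probability distribution $\tau$ defines the kernel
$$k(x',x)=\sum_v\tau(v)\overline{\varphi_v(x')}\varphi_v(x)$$
with reproducing kernel Hilbert space $\mathcal F$. This is the discretized model of [1], normalized by $k(0,0)=1$. We write $Q_{\max}=G^D\max_v\tau(v)$, and call $k$ a product kernel if $\tau$ is a product measure.

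Fix a data distribution $\rho$ and an accuracy $0<\epsilon\le1/2$. On $L_2(\rho)$ define
$$\Sigma=\sum_v\tau(v)\varphi_v\varphi_v^*,\qquad \ell(v)=\langle\varphi_v,(\Sigma+\epsilon)^{-1}\varphi_v\rangle,\qquad d=\mathbb E_\tau\ell .$$
The optimized distribution is $\nu^*=\ell\tau/d$. Since $\operatorname{tr}\Sigma=1$, both $\ell$ and $d$ lie in $[1/2,1/\epsilon]$. Hence
$$\nu^*\le(2/\epsilon)\,\tau.\tag{1}$$

Features $v_m$ with weights $w_m>0$ are *$\epsilon$-accurate* if every $f$ with $\|f\|_{\mathcal F}\le1$ satisfies
$$\min_{\alpha\in\mathbb C^M}\Big\|f-\sum_m\alpha_m\varphi_{v_m}\Big\|_{L_2(\rho)}^2+\epsilon\sum_m\frac{|\alpha_m|^2}{w_m}\le2\epsilon.\tag{2}$$
With $w_m=d/(M\ell(v_m))$, this gives the error and coefficient bounds of [3] that are used in [1].

### 2.2 Model of computation

Circuits are Boolean with fan-in two, and their size counts gates and output wires. A *phase circuit* for $v_1,\dots,v_M$ maps $x$ to $(v_m\cdot x\bmod G)_{m\le M}$ exactly. The sampling algorithms use exact real arithmetic. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(DMG/(\epsilon\delta))$, where $\delta$ is a failure probability.

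Random vectors $v_1,\dots,v_M$ form a *batch for $\nu$* if each has law $\nu$ and
$$\operatorname{Var}\Big(\sum_m g_m(v_m)\Big)\le2\sum_m\operatorname{Var}_\nu(g_m)\tag{3}$$
for all real functions $g_m$. Summing over coordinates extends (3) to vector-valued functions.

### 2.3 Reference distributions

A law on $\mathbb Z_G$ is *$q$-simple* if it is a mixture of at most $q$ laws of the form
$$a_0+\sum_{r=1}^q a_r\beta_r \bmod G,$$
where the $a_r$ are integers and the $\beta_r$ are independent fair bits. We say *simple* when $q$ is polylogarithmic. Every law is $G$-simple, and the uniform law is $(\log_2G)$-simple.

For $I\ge0$, a distribution $p$ on $\mathbb Z_G^D$ is *$(q,I,\xi)$-dominated* if some product $\mu$ of $q$-simple laws satisfies
$$p\{v:p(v)>e^I\mu(v)\}\le\xi .$$

## 3 Evaluating optimized random features

### 3.1 Main idea of the construction

We assemble each frequency from *drafts*, which are samples of $\mu$ on subsets of the coordinates. All drafts requested on one subset at one step are rows of a common fast matrix. Each frequency then pays only for the drafts it requests and the entries it overwrites. The task is to sample $\nu$ exactly with $\tilde O(1+I)$ such operations.

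If $\nu$ is a product measure, we can cut the coordinates into intervals on which it is close to $\mu$ and use rejection sampling. For general $\nu$, we reveal the coordinates in $\tilde O(1+I)$ random blocks, sampling each block from the product of its conditional marginals. This gives an approximation $\nu_\omega$ that depends on the random schedule $\omega$. We choose the schedule so that, for every $v$ in the support of $\nu$,
$$\mathbb E_\omega\ln\frac{\nu(v)}{\nu_\omega(v)}=\eta\;\mathbb E_J\ln\frac{\nu(v)}{\nu(v_J)\,\nu(v_{J^c})}.\tag{4}$$
Here $J$ is a uniformly random half of the coordinates, $\nu(v_J)$ is a marginal probability, and $\eta$ is a small parameter. Since (4) holds pointwise, polylogarithmically many schedules account for almost all of $\nu$. A final rejection step makes the sample exact.

### 3.2 Analysis of the evaluation cost

**Theorem 1.** *Let $\nu$ be $(q,I,1/D)$-dominated and let $M\ge1$. A randomized algorithm outputs a batch $v_1,\dots,v_M$ for $\nu$ and a phase circuit of expected size*
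$$\operatorname{poly}(q)\cdot\tilde O\big(D+M(1+I)\big).$$
*Given $I$, the mixtures defining $\mu$, and an oracle for the marginal probabilities $\nu(v_J)$, it runs in time $\operatorname{poly}(D,M,G,q)$.*

By (1), optimizing for the data adds only $\ln(2/\epsilon)$ to $I$.

**Theorem 2.** *Let $\tau$ be $(q,I,\epsilon/(2D))$-dominated, let $\rho$ be arbitrary, and let $0<\delta<1$. One can sample $M=O(d\log((d+2)/\delta))$ features and a phase circuit such that:*

1. *each $v_m$ has law exactly $\nu^*$;*
2. *with probability at least $1-\delta$, the features are $\epsilon$-accurate with weights $d/(M\ell(v_m))$;*
3. *the circuit has expected size $\operatorname{poly}(q)\cdot\tilde O(D+d(1+I))$.*

*In particular, the following expected sizes are achieved.*

| Kernel | Circuit size |
|---|---|
| Any kernel on the grid | $\tilde O(D+d(1+\log Q_{\max}))$ |
| Any product kernel | $\operatorname{poly}(G)\cdot\tilde O(D+d)$ |
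| Gaussian or Laplacian kernel of [1], any bandwidth | $\tilde O(D+d)$ |

*In the last two cases, if $\rho$ is given on $N$ points, the construction takes time $\operatorname{poly}(N,D,G,M)$.*

Thus the factor $MD$ in each SGD iteration of [1] can be replaced by the size in the table.

The regime emphasized in [1] is $Q_{\max}=\operatorname{poly}(D)$. There a direct construction gives explicit logarithms and needs no marginals.

**Proposition 1.** *For every $\tau$ and $\rho$, let $K=\lceil18\ln(4(d+1)/\delta)\rceil$. Using $O(KQ_{\max}/\epsilon)$ evaluations of $\tau$ and $\ell$, one can sample a random number $M$ of weighted features, with $\mathbb EM=Kd$, that are $\epsilon$-accurate with probability at least $1-\delta$. Their phases take $O((M+KD)\log(Q_{\max}/\epsilon))$ operations in $\mathbb Z_G$.*

For $Q_{\max}/\epsilon=\operatorname{poly}(D)$ and $M\ge KD$, this is the bound $O(M\log D)$ asked about in [1].

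For the lower bounds, a *predictor* is any circuit whose output, read as a fixed-point number, approximates $f=k(\cdot,0)$ with squared $L_2(\rho)$ error at most $4\epsilon$. This target has $\|f\|_{\mathcal F}=1$. A predictor need not use features and may depend arbitrarily on $k$ and $\rho$.

**Theorem 3.** *Let $s$ be a power of two and $\epsilon=1/(100s)$, so that always $d\le100s$. In each case below, some kernel of the stated type and some $\rho$ force every predictor to have the stated size.*

1. *For an integer $I$ with $1\le I\le D-\log_2s$: $Q_{\max}=2^I$, and size $\Omega(sI/\log(sDG))$.*
2. *$Q_{\max}=1$, and size $\Omega(D)$.*
3. *For $G\ge8$: a product kernel, and size $\Omega(D\min\{s,G\}/\log(DG))$.*

Conversely, the coefficients supplied by Theorem 2 and (2) are $O(1)$. Evaluating the real part of the resulting sum to within $\sqrt\epsilon/2$ gives a predictor with $\tilde O(M)$ further gates. In the range of Theorem 3, the optimal worst-case size over kernels with $Q_{\max}\le2^I$ is therefore
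$$\tilde\Theta(D+sI).$$
Part 3 shows that the factor $\operatorname{poly}(q)$ in Theorem 2 cannot be replaced by $\operatorname{polylog}(q)$.

## 4 Conclusion

Optimizing Fourier features for the data is compatible with fast evaluation whenever the spectral measure is close to a product of simple laws. Without such a condition, the cost $O(MD)$ in [1] can be nearly optimal for circuits.

We have not optimized the logarithmic factors or the polynomial in $q$. The lower bounds in parts 1 and 3 of Theorem 3 are not explicit, and they do not bound the time of a machine with unrestricted lookup tables. It remains open whether the circuits of Theorem 2 can also be constructed in near-linear time.

## Broader Impact

This work is theoretical. It identifies when a small kernel model can also be cheap to evaluate, which matters when comparing quantum and classical learning methods. We make no claim about practical speed.

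## Supplementary Material

Section A constructs and combines drafts. Section B proves Theorem 1. Section C treats the Gaussian and Laplacian spectral measures. Section D proves Theorem 2 and Proposition 1, and Section E proves Theorem 3.

## A Fast matrices from drafts

The first construction uses convolutions, as in [6].

**Lemma 1** (Batches for a product measure). *Let $\mu$ be a product of $q$-simple laws on a coordinate set $J$. For each $R\ge1$, one can sample in polynomial time a batch of size $R$ for $\mu$, with a phase circuit of size $(R+|J|)\operatorname{poly}(q,\log(R|J|G))$.*

*Proof.* We may assume that $q\ge2$ is a power of two. Let $n\ge4q$ be a power of two, fixed below, and let $\Gamma=\mathbb F_2^{\log_2n}$.

*Labels.* Take $q$ labels of each multiplicity $n/(2q),n/(4q),\dots,1$, and $q$ extra labels of multiplicity $1$. The multiplicities $n_a$ sum to $n$, and there are $b\le q\log_2n$ labels.

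For each $j$ we define a map $\pi_j$ from labels to the mixture components of $\mu_j$. Give each component a demand equal to $n$ times its weight. Process the non-extra labels in decreasing order of multiplicity. When a label of multiplicity $z$ is reached, the total remaining demand exceeds $qz$. Assign the label to a component with remaining demand at least $z$, and reduce that demand by $z$.

Assign the extra labels independently at random, in proportion to the demands left at the end. If a label $a$ is drawn with probability $n_a/n$, then $\pi_j(a)$ has exactly the mixture weights.

*The matrix.* Let $s$ be a uniformly random labeling of $\Gamma$ with these multiplicities, and let $c:\Gamma\to\mathbb F_2^q$ be uniformly random. Independently for each column, draw $\pi_j$ and uniform $t_j\in\Gamma$, $\beta_j\in\mathbb F_2^q$. Position $(m,j)$ receives the *symbol*
$$\big(s(m+t_j),\ \beta_j+c(m+t_j)\big).$$
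The entry $W_{mj}$ is the component that $\pi_j$ assigns to this label, evaluated at these bits. Each row of $W$ has law $\mu$.

A bit of $\beta_j+c$ equals either $c_r$ or $1-c_r$. Hence column $j$ is an integer combination of the shifts by $t_j$ of the $b(q+1)$ functions $\mathbf 1[s=a]$ and $\mathbf 1[s=a]c_r$. So $Wx$ is a sum of $b(q+1)$ convolutions on $\Gamma$. Integer Walsh–Hadamard transforms compute it with $(n+|J|)\operatorname{poly}(q,\log(n|J|G))$ gates.

*Correlation of two rows.* For independent uniform $m,m'\in\Gamma$, define an operator $T$ on $L_2(\mu)$ by
$$\langle g,Tg'\rangle=\mathbb E\,g(W_m)g'(W_{m'}).$$
It is positive semidefinite, because the two rows are i.i.d. given $W$. We claim that, for mean-zero $g$,
$$\langle g,Tg\rangle\le\kappa\|g\|^2,\qquad\kappa=O(qb^2/n).\tag{5}$$

The event $m=m'$ contributes $\|g\|^2/n$. Now fix $u=m+m'\ne0$. A label on which $\pi_j$ is random occurs only once in column $j$. Averaging over the $\pi_j$ therefore replaces $g$, separately in the two rows, by its conditional expectation given the symbols. This preserves the mean and does not increase the norm.

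Given $s$ and $c$, the pairs of symbols are i.i.d. across columns, and their marginals do not depend on $s,c$. Let $B$ be their correlation operator on mean-zero functions, so that $\|B\|\le1$. On an order-$i$ component of the Hoeffding decomposition, the correlation operator of the rows is $B^{\otimes i}$. It thus suffices to bound $\|\mathbb EB\|$ and $\mathbb E\|B\|^2$ by $O(qb^2/n)$. Because $\beta_j$ is uniform, $B$ is block diagonal over the characters $\chi$ of $\mathbb F_2^q$.

For $\chi\ne1$, the entries in the normalized indicator basis are
$$(n_an_{a'})^{-1/2}\sum_{t:\,s(t)=a,\ s(t+u)=a'}\chi\big(c(t)+c(t+u)\big).$$
Given $s$, the sum consists of independent signs, one for each contributing pair $\{t,t+u\}$, with coefficients at most $2$. The expected number of terms is at most $n_an_{a'}/(n-1)$. Each entry has mean zero. By Hoeffding's inequality and a union bound, its largest square over all $\chi\neq1$ has expectation $O(q/n)$.

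For $\chi=1$, take $f,f'$ in an orthonormal basis of real mean-zero functions of the label. The entry is $Y/n$, where $Y=\sum_tf(s(t))f'(s(t+u))$, and its mean is $-\langle f,f'\rangle/(n-1)$. Expand $\mathbb EY^2$ over pairs $t,t'$.

- The terms with $t'\in\{t,t+u\}$ contribute at most $2n^2/(n-1)$.
- The others give $1/((n-1)(n-3))$ times a sum of $ff'ff'$ over four distinct positions. As $f$ and $f'$ sum to zero, inclusion–exclusion leaves three pairings, each at most $n^2$, and the term $-6\sum f^2f'^2\le0$.

So $\mathbb E(Y/n)^2=O(1/n)$. Summing over the at most $b^2$ entry positions proves (5).

*The batch.* Choose $n=R\operatorname{poly}(q,\log(2R))$ so that $\kappa\le1/R$. Output $R$ rows of $W$ with independent uniform indices. For mean-zero $g_m$, positivity of $T$ bounds the variance in (3) by
$$\sum_m\|g_m\|^2+\kappa\Big\|\sum_mg_m\Big\|^2\le2\sum_m\|g_m\|^2.\qquad\square$$

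A *drafting procedure* has a fixed list of coordinate sets $J_1,J_2,\dots,J_T$. At step $i$ it decides, from its own coins and its earlier drafts, whether to request a fresh draft from the marginal $\mu_{J_i}$. Its output is a sum of some of its drafts, extended by zeros, and a correction vector. Its *cost* is the number of requests plus the number of nonzero entries in the correction.

**Lemma 2** (Combining drafts). *Suppose a drafting procedure has output law $\nu$ and expected cost $C$. Then one can sample a batch of size $M$ for $\nu$ with a phase circuit of expected size*
$$\operatorname{poly}(q)\cdot\tilde O\Big(\sum_i|J_i|+M(1+C)\Big).$$

*Proof.* Run $M$ copies in step, with independent coins. Serve all requests at step $i$ by one fresh batch from Lemma 1, whose size is the number of those requests. Each phase is a sum of draft phases and correction terms, which gives the size bound.

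Given the entire past, each draft has law $\mu_{J_i}$. Hence each copy has the law of a single run.

In a single run, consider the conditional expectation of $g_m(v)$ given all the coins and the first $i$ steps. Let $Y_{m,i}$ be this function evaluated on copy $m$. Then $\sum_mY_{m,i}$ is a martingale whose initial value is a sum of independent terms. By (3) for the batch at step $i$, the conditional variance of its $i$th increment is at most twice the sum of the conditional variances of the individual increments. Summing over $i$ proves (3) for the outputs. $\square$

## B Exact sampling with few drafts

We may assume that $D$ is even, by adding a constant coordinate. Put $L=\lceil2\ln D\rceil$.

**Lemma 3** (Replacing a sample by a proposal). *Let $p$ be a distribution, and let $p'$ be the subprobability law of a proposal that may abort. Let $C\ge1$ and $\xi=\sum_y(p(y)-Cp'(y))_+$. Using one direct draw from $p$ and at most $K$ proposals, one can sample $p$ exactly, so that the output is one of the proposals except with probability $2\xi+e^{-K/(2C)}$.*

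*Proof.* Draw $y\sim p$ and keep it with probability $(1-Cp'(y)/p(y))_+$. Otherwise draw up to $K$ proposals $y'$, accepting each with probability $\min\{1,p(y')/(Cp'(y'))\}$. Output the first accepted proposal, or $y$ if there is none.

Both a draw that was not kept and an accepted proposal have law $\min\{p,Cp'\}/(1-\xi)$. So the output has law $p$. The direct draw is returned with probability
$$\xi+(1-\xi)\big(1-(1-\xi)/C\big)^K.$$
This gives the bound for $\xi\le1/2$, and the bound is trivial otherwise. $\square$

For laws on $\mathbb Z_G$, write $h(p,p')=1-\sum_a\sqrt{p(a)p'(a)}$ for the squared Hellinger distance.

**Lemma 4** (A nearby product measure). *If $\sum_{j\in J}h(p_j,\mu_j)\le1/(50L^2)$, then $\bigotimes_{j\in J}p_j$ can be sampled exactly with at most $8L$ drafts on $J$ and $O(1)$ expected corrections.*

*Proof.* Write $h_j=h(p_j,\mu_j)$. Set $r_j=\min\{p_j/\mu_j,1+1/L\}$ on the support of $\mu_j$, and $\theta_j=1-\mathbb E_{\mu_j}r_j$.

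If $a>(1+1/L)b\ge0$, then $a-b\le6L(\sqrt a-\sqrt b)^2$. Also $(r-1)^2\le6(\sqrt r-1)^2$ on $[0,2]$. Therefore
$$\theta_j\le12Lh_j,\qquad\mathbb E_{\mu_j}(r_j-1)^2\le12h_j.$$
Since $\mathbb E_{\mu_j}r_j\le1$, Taylor's theorem gives $\mathbb E_{\mu_j}r_j^{L+1}\le1+33L^2h_j$. The product $Z=\prod_jr_j$ thus satisfies $\mathbb EZ\ge3/4$ and $\mathbb EZ^{L+1}\le2$ under $\mu_J$.

Apply Lemma 3 with target $Z\mu_J/\mathbb EZ$, proposal $\mu_J$, $C=4$ and $K=8L$. Here
$$\xi\le\tfrac43\,\mathbb E[Z;Z>3]\le\tfrac83\,3^{-L}.$$
The direct draw, which needs at most $D$ corrections, is returned with probability $O(e^{-L})$.

The result has independent coordinates with laws $r_j\mu_j/(1-\theta_j)$. Independently overwrite coordinate $j$, with probability $\theta_j$, by a draw from $(p_j-r_j\mu_j)/\theta_j$. This gives $\bigotimes_jp_j$ with $\sum_j\theta_j\le1/4$ further expected corrections. $\square$

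For $0<\eta\le1/2$ and $0\le s\le D$, let $l_s=1+\eta\min\{s,D-s\}$. A *schedule* $\omega$ is a uniformly random ordering $\pi$ of the coordinates, cut into blocks. Position $s\ge1$ starts a block, independently of everything else, with probability
$$\gamma_s=(1+l_s-l_{s-1})/l_s .$$
Note that $\gamma_1=1$ and $0<\gamma_s\le1$.

Let $p_j$ be the conditional law of $v_j$ under $\nu$, given the coordinates in earlier blocks. If that condition has probability zero, put $p_j=\mu_j$. Define
$$\nu_\omega(v)=\prod_jp_j(v_j),\qquad H_\omega(v)=\sum_jh(p_j,\mu_j).$$
Then $\nu_\omega$ is a probability distribution.

**Lemma 5** (Pointwise identity). *Identity (4) holds whenever $\nu(v)>0$. The expected number of blocks is $O(L/\eta)$.*

*Proof.* We have $l_D=1$ and $l_s=1+(1-\gamma_{s+1})l_{s+1}$. Hence $l_s$ is the expected length of a block that starts at $s$. Fix $v$ and put
$$a_s=\mathbb E_\pi\ln\nu\big(v_{\pi(s)}\mid v_{\pi(1)},\dots,v_{\pi(s-1)}\big).$$
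By symmetry of $\pi$, every position in a block starting at $s$ contributes $a_s$ to $\mathbb E\ln\nu_\omega(v)$. Thus
$$\mathbb E_\omega\ln\nu_\omega(v)=\sum_s\gamma_sl_sa_s=(1+\eta)\sum_{s\le D/2}a_s+(1-\eta)\sum_{s>D/2}a_s .$$
The chain rule gives $\sum_sa_s=\ln\nu(v)$ and $\sum_{s\le D/2}a_s=\mathbb E_J\ln\nu(v_J)$. Since $J$ and $J^c$ have the same law, (4) follows. Finally, $\sum_s\gamma_s\le\sum_s2/l_s=O(L/\eta)$. $\square$

Now take $\eta=1/(I+2L)$. We say that $\omega$ *covers* $v$ if $\nu(v)\le e^4\nu_\omega(v)$ and $H_\omega(v)\le I+2L$.

**Lemma 6** (Covering). *Under the hypothesis of Theorem 1, every $v$ outside a set of $\nu$-measure $O(1/D)$ is covered with probability at least $1/(L+4)$.*

*Proof.* Let $X=\ln(\nu(v)/\nu_\omega(v))$. Consider the following three functions of $v$:
$$e^{-L}\,\mathbb E_J\frac{\mu(v_J)}{\nu(v_J)},\qquad \mathbb E_\omega e^{-X-L},\qquad \Pr_\omega\Big[X\le4,\ H_\omega(v)>\tfrac12\ln\frac{\nu_\omega(v)}{\mu(v)}+L\Big].$$
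The first two have $\nu$-mean at most $e^{-L}$. For the third, we use
$$\sum_v\sqrt{\nu_\omega(v)\mu(v)}\,e^{H_\omega(v)}\le1.$$
Indeed, summing out the coordinates in reverse order produces factors $(1-h)e^h\le1$. By Markov's inequality, the displayed condition on $H_\omega$ has $\nu_\omega$-probability at most $e^{-L}$. Since $\nu\le e^4\nu_\omega$ where $X\le4$, the third function has $\nu$-mean at most $e^{4-L}$.

Consequently, outside a set of $\nu$-measure $O(Le^{-L}+1/D)=O(1/D)$, all three functions are at most $1/(2L+8)$ and $\nu(v)\le e^I\mu(v)$. Fix such a $v$.

Jensen's inequality gives $\mathbb E_J\ln(\mu(v_J)/\nu(v_J))\le L$. As $\mu(v)=\mu(v_J)\mu(v_{J^c})$, identity (4) yields
$$\mathbb E_\omega X\le\eta(I+2L)=1.$$
Using $t_+\le e^t$, we obtain
$$\mathbb E_\omega(X+L)_+\le L+1+\mathbb E_\omega e^{-X-L}\le L+2 .$$
Hence $\Pr_\omega[X\le4]\ge2/(L+4)$.

Remove the event $X<-L$ and the event in the third function. Each has probability at most $1/(2L+8)$, so probability at least $1/(L+4)$ remains. On the remaining event, $\nu_\omega(v)\le e^{I+L}\mu(v)$, and therefore $H_\omega(v)\le(I+L)/2+L\le I+2L$. $\square$

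**Proof of Theorem 1.** Draw $P=L(L+4)$ independent schedules, shared by all $M$ samples. By Lemma 6, the expected $\nu$-mass covered by none of them is $O(1/D)$.

*One proposal.* Pick one of the $P$ schedules uniformly and process its blocks in order. On reaching a block, compute its laws $p_j$ and the distances $h_j=h(p_j,\mu_j)$. Abort if the running total of the $h_j$ exceeds $I+2L$.

Otherwise split the block into $O(L)$ dyadic intervals of the ordering. Repeatedly bisect any non-singleton interval whose total distance exceeds $1/(50L^2)$. If the block has total distance $h$, at most $50L^2h$ intervals of each length are bisected. This leaves $O(L+L^3h)$ intervals. From left to right, sample the singletons directly and the other intervals by Lemma 4.

The proposal has subprobability law
$$p'(v)=\frac1P\sum_\omega\nu_\omega(v)\,\mathbf 1[H_\omega(v)\le I+2L].$$
By Lemma 5 and the abort rule, its expected cost, averaged over the schedules, is $(1+I)\operatorname{poly}(L)$.

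*Exactness.* Apply Lemma 3 to $\nu$ and $p'$, with $C=e^4P$ and $K=\lceil2CL\rceil$. The output has law $\nu$ for every choice of the schedules. A covered $v$ satisfies $\nu(v)\le Cp'(v)$, so $\xi$ is at most the uncovered mass. On average the direct draw is returned with probability $O(1/D)$, and so it contributes $O(1)$ expected corrections. The total expected cost is $(1+I)\operatorname{poly}(L)$.

*The circuit.* For each attempt and each schedule, list all dyadic intervals in order of their left endpoints, each $8L$ times. The procedure makes its requests in the order of this list, and the listed sets have total size $D\operatorname{poly}(L)$.

Apply Lemma 2 conditionally on the schedules. Averaging over them gives the stated size. Inequality (3) also holds unconditionally, since the conditional means do not depend on the schedules.

Every probability used above is computable in polynomial time from the marginals of $\nu$ and the factors of $\mu$. Direct draws from $\nu$ use the chain rule. $\square$

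## C Gaussian and Laplacian spectral measures

For the Gaussian and Laplacian kernels of [1], each factor of $\tau$ is the reduction modulo $G$ of a law on $\mathbb Z$. Its mass at $u$ is proportional to $e^{-u^2/(2\sigma^2)}$ or to $1/(a^2+u^2)$, respectively. We use spline quasi-interpolation [18] and approximation by exponential sums [19].

**Lemma 7.** *For all $\sigma,a>0$ and $0<\xi<1/2$, each of these factors is within total variation distance $\xi$ of a $\operatorname{polylog}(G/\xi)$-simple law.*

*Proof.* For an integer $k\ge25$, we obtain error $O(e^{-k/2})$ with $q=\operatorname{poly}(k,\log G)$.

*Gaussian case.* Let $g(z)=e^{-z^2/(2\sigma^2)}$. The discrete Gaussian has mass $O(e^{-k/2})$ outside $|u|\le\sigma\sqrt k$. If $\sigma<k^4$, we use point masses on this range.

Otherwise take a power of two $h\in(\sigma/(2k^4),\sigma/k^4]$. Let $U$ be a sum of $k$ independent uniform elements of $\{0,\dots,h-1\}$. Modulo $G$, it is a weighted sum of at most $k\log_2G$ fair bits. Define
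$$\mathcal Aw(u)=\mathbb E\,w(u-U),\qquad\mathcal Bw(u)=h\sum_{y\in h\mathbb Z}w(y)\Pr[U=u-y].$$
The generating function of $U$ vanishes to order $k$ at each nontrivial $h$th root of unity. Hence $\mathcal B=\mathcal A$ on polynomials of degree less than $k$, at integer arguments. Also, $(1-\mathcal A)^k$ annihilates these polynomials.

Put $w=\sum_{i<k}(1-\mathcal A)^ig$. As a linear functional of $g$, the value $\mathcal Bw(u)$ reproduces polynomials of degree less than $k$. It uses values within distance $k^2h\le\sigma/k^2$ of $u$, and its coefficients have absolute sum at most $2^k$.

For $|u|\le3\sigma\sqrt k$, we have $|g|\le2g(u)$ on the complex disc of radius $\sigma/k$ about $u$. Cauchy's estimate for the Taylor remainder gives
$$|\mathcal Bw(u)-g(u)|\le4(2/k)^kg(u).$$
By Cauchy's estimate for the derivative, applying $1-\mathcal A$ and shrinking the disc's radius by $\sigma/k^2$ multiplies the supremum by at most $2/k$. Thus $|(1-\mathcal A)^ig(u)|\le2(2/k)^ig(u)$ for $i<k$. In particular, $w(u)\ge0$ in this range.

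Keep only the $O(k^{9/2})$ terms of $\mathcal Bw$ with $|y|\le2\sigma\sqrt k$. The result is a nonnegative combination of the laws of $y+U$. It has relative error at most $4(2/k)^k$ on $|u|\le\sigma\sqrt k$, and it lies between $0$ and $2g$ elsewhere. Normalizing proves the claim.

*Laplacian case.* The function $e^{t-e^t}$ has Fourier transform $\Gamma(1-2\pi\mathrm i y)$, and $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh(\pi y)$. Poisson summation therefore gives, uniformly in $z>0$,
$$\frac1k\sum_{n\in\mathbb Z}e^{n/k}\exp(-ze^{n/k})=\frac{1+O(e^{-k})}{z}.$$
Put $z=a^2+u^2$. Since $\sum_u1/(a^2+u^2)\ge\pi/a$ and $\sum_{|u|>t}u^{-2}\le4/t$, the range $|u|>ae^k$ has probability $O(e^{-k})$.

On the remaining range, $\ln z$ lies in an interval of length $O(k)$. Terms with $|n/k+\ln z|>k$ have relative contribution $O(e^{-k})$, so $O(k^2)$ terms suffice there. Dropping terms only decreases the sum elsewhere. Each term is a positive multiple of a discrete Gaussian, to which the first case applies. $\square$

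## D Accuracy of the structured features

Let $\psi_v=(\Sigma+\epsilon)^{-1/2}\varphi_v$ and $S=\mathbb E_\tau\psi_v\psi_v^*$. Then $\|\psi_v\|^2=\ell(v)$, $S\preceq\mathbb 1$ and $\operatorname{tr}S=d$. Write $\Pi_v=\psi_v\psi_v^*/\ell(v)$, which is a projection.

We use the following form of the matrix Bernstein inequality [17, Theorem 7.7.1]. Let $Y_i$ be independent mean-zero Hermitian matrices with $\lambda_{\max}(Y_i)\le1$ and $\sum_i\mathbb EY_i^2\preceq V$. For $t\ge\|V\|^{1/2}+1/3$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+t/3}\Big).$$

**Lemma 8.** *Let $X$ be a random nonnegative combination of the $\psi_v\psi_v^*$, with $\mathbb EX=S$ and $\mathbb E(X-S)^2\preceq S$. Let $\sum_mw_m\psi_{v_m}\psi_{v_m}^*$ be the average of $K=\lceil18\ln(4(d+1)/\delta)\rceil$ independent copies. With probability at least $1-\delta$, these weighted features are $\epsilon$-accurate.*

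*Proof.* Take $Y_i=S-X_i$, $t=K/2$ and $V=K(S+\Pi)$, where $\Pi$ is any rank-one projection. Then $K\le\|V\|\le2K$. Except with probability $4(d+1)e^{-3K/52}\le\delta$, the average is at least $S-\frac12\mathbb 1$.

Let $Z$ have columns $\sqrt{w_m}\varphi_{v_m}$. The last inequality says that $\Sigma+\epsilon\preceq2(ZZ^*+\epsilon)$. The minimum in (2) equals $\epsilon\langle f,(ZZ^*+\epsilon)^{-1}f\rangle$. If $\|f\|_{\mathcal F}\le1$, then $f=\Sigma^{1/2}g$ in $L_2(\rho)$ with $\|g\|\le1$. So the minimum is at most $2\epsilon$. $\square$

**Proof of Theorem 2.** By (1), $\nu^*$ is $(q,I+\ln(2/\epsilon),1/D)$-dominated. Take a batch of size $M_0=\lceil2d\rceil$ from Theorem 1, and set $X=(d/M_0)\sum_m\Pi_{v_m}$. Then $\mathbb EX=S$. For every vector $u$, (3) gives
$$\mathbb E\|(X-S)u\|^2\le\frac{2d^2}{M_0}\,\mathbb E_{\nu^*}\|\Pi_vu\|^2=\frac{2d}{M_0}\langle u,Su\rangle\le\langle u,Su\rangle .$$
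Taking $K$ independent batches and applying Lemma 8 proves the three claims.

For the first row of the table, take $\mu$ uniform and $I=\ln Q_{\max}$. For the second, take $\mu=\tau$ and $I=0$. For the third, apply Lemma 7 with $\xi=\epsilon/(4D^2)$, or use $\mu=\tau$ if this gives a smaller $q$. Then $\tau\{\tau>2\mu\}\le2D\xi=\epsilon/(2D)$, so $I=\ln2$ suffices.

Finally, let $\tau$ be a product and let $\rho$ be supported on $N$ points. One $N\times N$ inversion gives coefficients with
$$\ell(v)=\sum_{x,x'}A_{xx'}\varphi_v(x'-x).$$
For each pair $x,x'$, the sum of $\tau(v)\varphi_v(x'-x)$ over $v_{J^c}$ factors over the coordinates. All marginals of $\nu^*$ are therefore computable in time $\operatorname{poly}(N,D,G)$. $\square$

**Proof of Proposition 1.** We use pairwise independent subset sums, as in [20]. Let $b=\lceil\log_2(Q_{\max}/\epsilon)\rceil$, and draw independent uniform $g_0,\dots,g_b\in\mathbb Z_G^D$. The vectors
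$$v(c)=g_0+\sum_{i=1}^bc_ig_i,\qquad c\in\{0,1\}^b,$$
are uniform and pairwise independent. Using independent coins, keep each $v=v(c)$ with probability $2^{-b}G^D\tau(v)\ell(v)\le1$. The expected number kept is $d$.

Let $X$ be the sum of $\Pi_v$ over the kept vectors. Then $\mathbb EX=S$. Pairwise independence and $\Pi_v^2=\Pi_v$ give $\mathbb E(X-S)^2\preceq S$, so Lemma 8 applies. In each of the $K$ copies, compute the $b+1$ products $g_i\cdot x$ once. Each phase then takes at most $b$ additions. $\square$

## E Lower bounds

**Proof of Theorem 3.** A circuit of size $t$ has a description of $O(t\log(tDG))$ bits. If one circuit is a predictor for two targets under the same $\rho$, their squared distance is at most $16\epsilon$.

*Part 1.* Let $r=I+\log_2s$, and let $\rho$ be uniform on $\{0,G/2\}^r\times\{0\}^{D-r}$. For a function $F:\mathbb F_2^{\log_2s}\to\mathbb F_2^I$, let $\tau_F$ be uniform on those $v$ whose first $r$ coordinates, taken modulo $2$, lie in the graph of $F$. This measure is symmetric and has $Q_{\max}=2^I$.

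In $L_2(\rho)$, the target $f_F$ is the average of the $s$ orthonormal parity functions indexed by the graph. Hence
$$\|f_F-f_{F'}\|^2=2\,|\{z:F(z)\ne F'(z)\}|/s^2 .$$
Two functions served by the same circuit therefore differ in at most $0.08s$ places. With $H_2$ denoting binary entropy, one circuit serves at most
$$2^{(H_2(0.08)+0.08I)s}\le2^{sI/2}$$
of the $2^{sI}$ functions. Some $F$ thus needs a description of $\Omega(sI)$ bits.

*Part 2.* Let $\tau$ be uniform, so that $f$ is the indicator of $0$. Let $\rho$ put mass $1/2$ on $0$ and mass $1/(2D)$ on each unit vector $e_j$. A circuit that ignores at least half of the coordinates has error at least
$$\min_c\Big\{\tfrac12(1-c)^2+\tfrac14c^2\Big\}=\tfrac16>4\epsilon .$$
So every predictor reads $\Omega(D)$ input bits.

*Part 3.* Let $n=\min\{s,G/8\}$. Let $\rho$ be the law of $ue_j$, with $u\in\mathbb Z_G$ and $j\le D$ uniform. For $F\in\{0,1\}^{D\times n}$, let the $j$th factor of $\tau_F$ be uniform on the $2n$ distinct frequencies $\pm(2i-F_{ji})$, $1\le i\le n$.

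On the $j$th axis, $f_F$ is the average of the corresponding characters. Orthogonality gives
$$\|f_F-f_{F'}\|^2=\frac{|\{(j,i):F_{ji}\ne F'_{ji}\}|}{Dn^2}.$$
Two arrays served by the same circuit differ in at most $0.16Dn$ places. One circuit thus serves at most $2^{H_2(0.16)Dn}\le2^{2Dn/3}$ of the $2^{Dn}$ arrays. Some $F$ needs a description of $\Omega(Dn)$ bits. $\square$
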